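\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{The Long-Run Gain of Adaptive Probabilities in Dual Free SDCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
He and Tak\'a\v{c} [arXiv:1510.06684] found the probabilities that maximize the guaranteed progress of one iteration of dual free SDCA. In one iteration they can beat fixed probabilities by a factor as large as the number $n$ of examples. We ask how much of this gain lasts. When the condition number is at most $n$, only a constant factor does. We prove this for every data set, all smooth convex losses and almost every starting point, provided that very long steps are capped, and we give two versions without the cap. We then show that a rule which only shrinks and restores probabilities is faster by an unbounded factor. For every profile of small per-example condition numbers, this rule attains the oracle complexity of the problem, including the leading constant.
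\end{abstract}

\section{Introduction}
Let $x_1,\dots,x_n\in\R^d$ be the rows of a data matrix $X$, let $\phi_1,\dots,\phi_n:\R\to\R$ be losses and let $\lambda>0$. Our subject is the regularized empirical risk minimization problem
\begin{equation}\tag{P}\label{P}
\min_{w\in\R^d}P(w):=\tfrac1n\textstyle\sum_{i=1}^n\phi_i(x_i^Tw)+\tfrac\lambda2\norm w^2 .
\end{equation}
It can be solved at a linear rate by primal methods such as SVRG \cite{svrg}, or by Stochastic Dual Coordinate Ascent (SDCA) \cite{sdca}. Dual free SDCA \cite{df} keeps the variables of SDCA but replaces the coordinate maximization by an unbiased step. It was analysed for arbitrary fixed probabilities in \cite{cr}.

Probabilities that follow the current dual residues were introduced in \cite{cqr} and brought to dual free SDCA in \cite{ht,htt}. The resulting method, adfSDCA, chooses at each iteration the distribution with the best one-step guarantee. Related rules are studied in \cite{pcj,gower,coleman}. These analyses bound the progress from below in terms of the current residues. However, the method itself produces the later residues. This leads to our question: \emph{how much do the one-step optimal probabilities gain over a whole run, and which probabilities are best over a whole run?}

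\paragraph{Assumptions.}
Every $\phi_i$ is convex with an $L$-Lipschitz derivative, and $x_i\ne0$. A common $L$ is no restriction, since $x_i$ and the argument of $\phi_i$ can be rescaled. Logarithms are natural. We put
\[
q_i=\frac{L\norm{x_i}^2}{\lambda n},\qquad q_{\max}=\max_iq_i,\qquad Q=\sum_iq_i,\qquad N=n+Q,\qquad\chi=\frac{L\norm X_2^2}{\lambda n}\le Q .
\]
Thus $Q$ is the usual average condition number. The known complexity of adfSDCA is $O(N\log(1/\epsilon))$ iterations \cite{htt}, the same as for the best fixed probabilities in \cite{cr}.

\subsection{Contributions}
Our main result is a limit on the speed of adfSDCA that holds on each individual problem. In the long run, $n$ iterations reduce the logarithm of the squared error by at most
\[
6+4\log(1+Q/n)
\]
(Theorem \ref{thm:ceil}). So these probabilities cannot remove the term $n$ from $n+Q$, however favourable the data are. For general data the theorem assumes a cap on the step size. No cap is needed for orthogonal data, or for the first $\Omega(n\log n)$ iterations on well-conditioned problems (Theorem \ref{thm:finite}).

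This limit belongs to the sampling rule. We keep the same update and turn the shrinking heuristic of \cite{cqr,ht} into a rule that evaluates loss $i$ only
\[
O\Big(1+\frac{\log(1/\epsilon)}{\log(1+1/q_i)}\Big)
\]
times, whatever the other examples are (Corollary \ref{cor}). The total is never worse in order than the bound of \cite{hannah} for SVRG, and it can be almost $n$ times smaller. When $q_{\max}$ is small, we determine the oracle complexity of \eqref{P} for every profile $(q_i)$ up to a factor $1+o(1)$, and the new rule attains it (Theorem \ref{thm:opt}).

\section{The Two Dual Free SDCA Algorithms}
The state of dual free SDCA is a vector $\alpha\in\R^n$. It determines the primal point and the dual residues,
\[
w=\tfrac1{\lambda n}X^T\alpha,\qquad\kappa_i=\alpha_i+\phi_i'(x_i^Tw).
\]
An iteration chooses a distribution $p$ and a step size $\theta$, draws $i$ from $p$, and sets
\begin{equation}\label{update}
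\alpha_i\leftarrow\alpha_i-\frac{\theta}{p_i}\kappa_i,\qquad w\leftarrow w-\frac{\theta}{\lambda np_i}\kappa_ix_i .
\end{equation}
Let $w^*$ solve \eqref{P} and let $\alpha_i^*=-\phi_i'(x_i^Tw^*)$. We use the potential of \cite{ht} multiplied by $n$,
\[
\Phi(\alpha)=\norm{\alpha-\alpha^*}^2+\lambda nL\norm{w-w^*}^2 .
\]

\paragraph{Probabilities from residues.}
Put $c_i=\sqrt{1+q_i}$ and $S=\sum_jc_j|\kappa_j|$. The method adfSDCA uses
\begin{equation}\label{ada}
p_i=\frac{c_i|\kappa_i|}{S},\qquad\theta=\min\{\Theta,\bar\theta\},\qquad\Theta=\frac{\norm\kappa^2}{S^2}.
\end{equation}
Any $\theta\le\Theta$ is allowed in \cite{ht}, and the potential then contracts by $1-\theta$ in expectation. Since $\Theta\ge1/N$, a cap $\bar\theta\le1/N$ gives a constant step size. The choice $\bar\theta=\infty$ is the one made in \cite{htt}.

\begin{definition}
The \emph{gain} at iteration $t$ is $G^{(t)}=N\theta^{(t)}$. The \emph{rate per epoch} after $t$ iterations is $\rho_t=-\frac nt\log\norm{\alpha^{(t)}-\alpha^*}^2$.
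\end{definition}

The gain compares $\theta^{(t)}$ with the step $1/N$ of fixed importance sampling. For equal norms and no cap it is $n\norm\kappa^2/\norm\kappa_1^2$, which can be anywhere in $[1,n]$.

\paragraph{Probabilities from resting.}
The heuristic adfSDCA+ of \cite{ht}, which follows \cite{cqr}, divides $p_i$ by a constant after each update of coordinate $i$. Algorithm \ref{alg} keeps this idea and adds two ways of restoring the probability. A coordinate wakes up when it has rested for a fixed time. It also wakes up when it is selected during its rest, because the step \eqref{update} then overshoots and has to be repaired. We describe the schedule by Poisson clocks, a device also used in \cite{even}.

\begin{algorithm}[h]
\caption{Dual Free SDCA with Resting}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} $\alpha^{(0)}$, a time $\tau$, a set $I\subseteq\{1,\dots,n\}$, and numbers $s_i\ge1$, $\ell_i>0$ for $i\in I$
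\STATE Declare every $i\in I$ active
\STATE Give coordinate $i$ an independent clock with rate $r_i=1$ while it is active, $r_i=1/s_i$ while it is resting, and $r_i=1+q_i$ if $i\notin I$
\FOR{each event before time $\tau$}
\IF{clock $i$ rings}
\STATE Compute $\kappa_i$ and apply \eqref{update} with $\theta/p_i=1/r_i$
\STATE If $i\in I$, switch it from active to resting or from resting to active
\ELSIF{the current rest of $i$ reaches length $\ell_i$}
\STATE Make $i$ active
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Given the past and the time of a ring, its index is $i$ with probability $p_i=r_i/\sum_jr_j$. Each ring is therefore an ordinary iteration \eqref{update} with $\theta=1/\sum_jr_j$. It costs one evaluation of one derivative, and a heap maintains the schedule in $O(\log n)$ time per iteration.

\section{Convergence analysis}
We first state the limits on adfSDCA and then the guarantees for Algorithm \ref{alg}. The proofs are in the Appendix.

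\begin{theorem}\label{thm:ceil}
Let $n\ge100$ and $K=\sqrt{N\chi\min\{1,q_{\max}\}}$. Assume one of the following.
\begin{enumerate}
\item[(a)] The data and losses are arbitrary, and $\bar\theta>0$ satisfies $2\sqrt{\bar\theta}+K\bar\theta\le1/10$.
\item[(b)] The $x_i$ are orthogonal with equal norms, $\phi_i(u)=\frac L2(u-y_i)^2$, and $\bar\theta=\infty$.
\end{enumerate}
Then for Lebesgue-almost every $\alpha^{(0)}$, with probability one, adfSDCA never reaches $\alpha^*$ and
\[
\frac nN\limsup_{t\to\infty}\frac1t\sum_{s<t}G^{(s)}\ \le\ \limsup_{t\to\infty}\rho_t\ \le\ 6+4\log\frac Nn .
\]
\end{theorem}

The duality gap is at least $\norm{\alpha-\alpha^*}^2/(2nL)$, so it obeys the same limit. For quadratic losses, the dynamics of $\alpha-\alpha^*$ do not depend on the labels, and $\alpha^*$ is an invertible linear image of the label vector. The theorem then also covers $\alpha^{(0)}=0$ with almost every label vector.

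The constant bound is not imposed by the cap. For equal norms and $1\le Q\le n$ we have $K\le\sqrt2Q$, so condition (a) permits gains of order $n/Q$. The cause is that \eqref{update} and \eqref{ada} combine to
\begin{equation}\label{sign}
\alpha_i\leftarrow\alpha_i-\sgn(\kappa_i)\,m/c_i,\qquad m=\theta S,
\end{equation}
where $m$ does not depend on the selected coordinate. Informally, an iteration with gain $G$ conveys one sign and about $\log G$ units of information through its index. It also shrinks the error in all $n$ dimensions, which takes about $G/2$ units when $Q\ll n$. So $G$ cannot stay large. The proof makes this precise by a volume count, in the spirit of data-rate theorems in control \cite{tm}.

The same count applies to the uncapped method on general data over a finite horizon.

\begin{theorem}\label{thm:finite}
There is an absolute constant $C$ with the following property. Let $\hat Q=\max\{1,nq_{\max}\}\le n$ and $\eta\in(0,1)$. Run adfSDCA with $\bar\theta=\infty$ from a point whose entries are independent $\mathcal N(0,b^2)$, where $b>0$ and $nb^2\ge\Phi(0)$. With probability at least $1-\eta-33e^{-n}$,
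\[
\norm{\alpha^{(t)}-\alpha^*}^2\ge\frac\eta C\,e^{-9t/n}\,\E\Phi(\alpha^{(0)})\qquad\text{for all }\ 0\le t\le\frac n9\log\frac{\eta^2n}{C\hat Q^{3/2}} .
\]
\end{theorem}

In particular, if $\hat Q\le n^\beta$ for a fixed $\beta<2/3$, then reducing the error by any fixed power of $n$ takes $\Omega(n\log n)$ iterations on every problem.

We turn to Algorithm \ref{alg}. Let $T_i$ be the number of evaluations of $\phi_i'$. Put $R_i=1/\ell_i+2/s_i$ for $i\in I$, and $R_i=1+q_i$ otherwise.

\begin{theorem}\label{thm:rest}
Let $\delta\in(0,1)$, and let $\mu_i\ge0$ satisfy $\sum_i\mu_i\le1$. Suppose that every $i\in I$ has
\[
q_i\le\frac\delta2,\qquad\ell_i=\log\frac{\delta^2(1+\mu_i/q_i)}{6s_iq_i}>0 .
\]
Then at time $\tau$ we have $\E T_i\le1+R_i\tau$ for every $i$, and
\[
\E\Big[\lambda nL\norm{w-w^*}^2+\sum_i\min\{1,q_i\}(\alpha_i-\alpha_i^*)^2\Big]\le e^{-(1-\delta)\tau}\,\Phi(\alpha^{(0)}).
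\]
If the algorithm is never stopped, then $\liminf_t\rho_t\ge(1-\delta)n/\sum_iR_i$ almost surely.
\end{theorem}

Call a random point $\hat w$ an \emph{$\epsilon$-solution} if $\lambda nL\,\E\norm{\hat w-w^*}^2\le\epsilon\,\Phi(0)$.

\begin{corollary}\label{cor}
For every problem and every $\epsilon\in(0,1)$, Algorithm \ref{alg} with suitable parameters returns an $\epsilon$-solution with
\[
\E T_i\le1+\frac{26\log(1/\epsilon)}{\log(1+1/q_i)}\qquad\text{for all }i .
\]
\end{corollary}

To state optimality, consider all randomized algorithms that know $X,\lambda,L$ and may ask for $(\phi_i(u),\phi_i'(u))$ at adaptively chosen $i$ and $u$. Let $T^*(q,\epsilon)$ be the least worst-case expected number of queries with which such an algorithm returns an $\epsilon$-solution of every problem with profile $q=(q_i)$. For $q_{\max}<1$, sort the examples into classes by the value of $j_i=\lceil\log_2(1/q_i)\rceil$. Let $n_i$ be the size of the class of $i$, and put
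\[
h_i=\log\frac1{q_i\min\{1,n_iq_i\}} .
\]

\begin{theorem}\label{thm:opt}
Let $l=\log(1/q_{\max})$ exceed an absolute constant. As $\epsilon\to0$, both the lower and the upper limit of $T^*(q,\epsilon)/\log(1/\epsilon)$ are
\[
\Big(1+O\Big(\frac{\log l}{l}\Big)\Big)\sum_{i=1}^n\frac1{h_i},
\]
with an absolute implied constant. Algorithm \ref{alg} attains the upper bound.
\end{theorem}

The closest earlier result is that of Hannah et al.\ \cite{hannah}. They show that SDCA with independent uniform indices needs $\Omega(n\log(1/\epsilon))$ iterations in the worst case. They also show that SVRG, with its full gradients, needs only $O(N+n\log(1/\epsilon)/\log(1+n/Q))$ evaluations. The function $1/\log(1+1/q)=\int_0^1q^x(1+q)^{1-x}dx$ is concave, so Corollary \ref{cor} implies a bound of this order. For equal $q_i\le1$, lower bounds of matching order are known for restricted classes of algorithms \cite{hannah,han}.

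For unequal constants, Wang and Zhang \cite{wz} obtain $O((n+\sum_i\sqrt{q_i})\log(1/\epsilon))$ evaluations by acceleration. This is better than Corollary \ref{cor} when the $q_i$ are large, but it charges at least $\log(1/\epsilon)$ to every example. Their lower bound is for span methods and uses a separate chain for each component. For small $q_i$ it corresponds to replacing $h_i$ by $2\log(1/q_i)$, its largest possible value. Our construction hides each digit of the solution in a sum over many examples. Spreading geometrically scaled stages over all components also appears in \cite{peng}, for nonconvex components.

\paragraph{What remains open.}
We have not proved Theorem \ref{thm:ceil} for general data without the cap, and we do not claim that the constant $6$ is sharp. The theorem leaves room for large gains when $Q\gg n$, during a transient, or from special starting points. It does not cover adfSDCA+.

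\section{Examples}
The following comparisons are consequences of the theorems. We report no numerical experiments.

\paragraph{Normalized data.}
Take equal norms, $Q=\sqrt n$ and $n$ large. The cap $\bar\theta=1/(20\sqrt n)$ satisfies (a) and permits a gain of $\sqrt n/20$. Yet the long-run gain and the rate per epoch of adfSDCA are both at most $6+o(1)$. This holds even for a smoothed hinge loss with very few support vectors. On the same problems, Algorithm \ref{alg} has rate per epoch at least $(\frac12-o(1))\log n$.

\paragraph{Orthogonal data.}
In case (b), uniform sampling with $\theta=1/N$ sets the selected residue to zero for good. It reaches $\alpha^*$ exactly after about $n\log n$ iterations. From almost every start, the one-step optimal probabilities converge only linearly.

\paragraph{Unequal norms.}
If half of the examples have $q_i=n^{-1/2}$ and half have $q_i=n^{-2}$, the optimal coefficient of $\log(1/\epsilon)$ is $(\frac76+o(1))n/\log n$. For the extreme profile $q_i=2^{-i}$, Corollary \ref{cor} gives the coefficient $O(\log n)$. The bounds of \cite{hannah} and \cite{wz} give $\Theta(n/\log n)$ and $\Theta(n)$.

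\section*{Appendix}
Throughout the proofs we write
\[
a=\alpha-\alpha^*,\qquad g_i=\phi_i'(x_i^Tw)-\phi_i'(x_i^Tw^*),\qquad Z=\lambda nL\norm{w-w^*}^2 .
\]
Then $\kappa=a+g$, $\Phi=\norm a^2+Z$, $X^Ta=\lambda n(w-w^*)$ and $g_i^2\le q_iZ$. The map $\alpha\mapsto\kappa$ is injective, because $X^T\kappa/n=\nabla P(w)$ determines $w$ and hence $\alpha$. In particular, $\kappa=0$ only at $\alpha^*$.

We need two lemmas. The first is the computation of \cite{df,ht} in our notation.

\begin{lemma}\label{lem:step}
Let $r_i>0$, and let $\Delta_i$ denote the change caused by $\alpha_i\leftarrow\alpha_i-\kappa_i/r_i$. Then
\begin{align}
r_i\Delta_i(a_i^2)&=g_i^2-a_i^2-(1-1/r_i)\kappa_i^2,\label{da}\\
\textstyle\sum_ir_i\Delta_iZ&\le-2Z-2\norm g^2+\textstyle\sum_iq_i\kappa_i^2/r_i.\label{dz}
\end{align}
For adfSDCA, $e^{\tau_t}\Phi(\alpha^{(t)})$ is a supermartingale, where $\tau_t=\sum_{s<t}\theta^{(s)}$.
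\end{lemma}
\begin{proof}
The left side of \eqref{da} is $-2a_i\kappa_i+\kappa_i^2/r_i$, and $g_i=\kappa_i-a_i$. Next,
\[
r_i\Delta_iZ=-2L(a_i+g_i)x_i^T(w-w^*)+q_i\kappa_i^2/r_i .
\]
The terms with $a_i$ sum to $-2Z$. Convexity and smoothness give $Lg_ix_i^T(w-w^*)\ge g_i^2$. This proves \eqref{dz}.

For adfSDCA take $r_i=p_i/\theta$, with any $r_i$ when $\kappa_i=0$. Then $\sum_i(1+q_i)\kappa_i^2/r_i=\theta S^2\le\norm\kappa^2$. Adding \eqref{da} over $i$ to \eqref{dz} shows that the expected change of $\Phi$ is at most $-\theta\Phi$. Finally, $(1-\theta)e^\theta\le1$.
\end{proof}

The second lemma limits how much one iteration can concentrate volume. Let $d\nu=d\alpha$ in case (a) of Theorem \ref{thm:ceil}, and $d\nu=\norm a^{-2}d\alpha$ in case (b). Write $\E_\alpha$ for expectation from the starting point $\alpha$, and $\alpha'$ for the next iterate.

\begin{lemma}\label{lem:vol}
Put $\Lambda=1.36(1+2G)$ in case (a). Put $\Lambda=2np_i$ in case (b), where $i$ is the selected index. Then $\E_\alpha\Lambda\le1.36(1+2G)$, and for every measurable $\psi\ge0$,
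\[
\int\E_\alpha[\psi(\alpha')/\Lambda]\,d\nu(\alpha)\le\int\psi\,d\nu .
\]
\end{lemma}
\begin{proof}
For $\sigma=\pm1$ let $F_{i,\sigma}(\alpha)=\alpha-\sigma m(\alpha)e_i/c_i$. By \eqref{sign}, an iteration applies $F_{i,\sigma}$ with probability $c_i(\sigma\kappa_i)_+/S$.

\emph{Case (a).} As a function of $\kappa$, $m=\min\{\norm\kappa^2/S,\bar\theta S\}$ is locally Lipschitz away from $0$, and it extends continuously by $m(0)=0$. Put $u_j=c_j\sgn\kappa_j$, so that $u^T\kappa=S$ and $\norm u^2=N$ almost everywhere. At almost every point, either $\nabla m=\bar\theta u$, or $\Theta\le\bar\theta$ and $\nabla m=2\kappa/S-\Theta u$. In the second case
\[
\norm{\nabla m}^2=4\Theta-4\Theta+\Theta^2N,\qquad|\partial_im|\le\max\{2\sqrt\Theta,\Theta c_i\}.
\]
So in both cases $\norm{\nabla m}\le\bar\theta\sqrt N$ and $|\partial_im|\le2\sqrt{\bar\theta}\,c_i$.

Changing $\alpha_i$ by $h$ changes $\kappa$ by $he_i+v$, where $\norm v\le L\norm{Xx_i}|h|/(\lambda n)\le\sqrt{\chi q_i}\,|h|$. Since $\sqrt{N\chi q_i}\le Kc_i$, the changes of $m$ and $S$ satisfy
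\begin{equation}\label{lip}
|\Delta m|\le(2\sqrt{\bar\theta}+K\bar\theta)c_i|h|\le0.1\,c_i|h|,\qquad|\Delta S|\le(1+K)c_i|h| .
\end{equation}
Hence $F_{i,\sigma}$ maps each line parallel to $e_i$ onto itself, with slope between $0.9$ and $1.1$. By Fubini's theorem,
\begin{equation}\label{jac}
\int f(F_{i,\sigma}(\alpha))\,d\alpha\le\frac1{0.9}\int f\,d\alpha\qquad\text{for all }f\ge0 .
\end{equation}
Use primes for quantities at $F_{i,\sigma}(\alpha)$. Taking $c_i|h|=m\le\bar\theta S$ in \eqref{lip} gives $m'/m\in[0.9,1.1]$ and $S'/S\in[0.9,1.1]$. Also $|\kappa_i'-\kappa_i|\le(1+q_i)m/c_i=c_im$. Since $S(1+2G)=S+2Nm$, we obtain
\[
\frac{c_i(\sigma\kappa_i)_+}{S(1+2G)}\le\frac{1.1}{0.9}\,\pi_{i,\sigma}(F_{i,\sigma}(\alpha)),\qquad\text{where}\quad\pi_{i,\sigma}:=\frac{c_i(\sigma\kappa_i)_++c_i^2m}{S+2Nm}.
\]
At every point other than $\alpha^*$, the $2n$ numbers $\pi_{i,\sigma}$ sum to one. Apply \eqref{jac} to $f=\pi_{i,\sigma}\psi$ and sum over $i$ and $\sigma$. The claim follows from $1.1/0.9^2<1.36$.

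\emph{Case (b).} Here $\kappa=(1+q_1)a$ and $p_i=|\kappa_i|/\norm\kappa_1$. Thus $\E_\alpha\Lambda=2n\norm p^2=2G$, and
\[
\E_\alpha[\psi(\alpha')/\Lambda]=\frac1{2n}\sum_{i,\sigma}\mathbf 1\{\sigma\kappa_i>0\}\,\psi(F_{i,\sigma}(\alpha)).
\]
It suffices to show that, outside a null set, $F_{i,\sigma}$ is injective and preserves $\nu$ on $\{\sigma\kappa_i>0\}$. Fix the other coordinates, not all zero, and put $A=\sum_{j\ne i}|\kappa_j|$ and $B=\sum_{j\ne i}\kappa_j^2$. The map sends $u=\sigma\kappa_i>0$ to
\[
u'=u-\frac{u^2+B}{u+A}=\frac{Au-B}{u+A}.
\]
The identity $(Au-B)^2+B(u+A)^2=(u^2+B)(A^2+B)$ gives
\[
\frac{du'}{du}=\frac{A^2+B}{(u+A)^2}=\frac{u'^2+B}{u^2+B}=\frac{\norm{\kappa'}^2}{\norm\kappa^2}.
\]
So the map is increasing and preserves $du/\norm\kappa^2$, as required.
\end{proof}

Let $\Lambda_t$ be the product of the factors $\Lambda$ over the first $t$ iterations. By the Markov property and induction,
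\begin{equation}\label{vol}
\int\E_\alpha[\psi(\alpha^{(t)})/\Lambda_t]\,d\nu(\alpha)\le\int\psi\,d\nu ,
\end{equation}
where a run that has stopped at $\alpha^*$ before time $t$ contributes zero.

\begin{proof}[Proof of Theorem \ref{thm:ceil}]
All statements below hold almost surely, for almost every start. Constants in $O(\cdot)$ may depend on the run. Taking $\psi$ to be the indicator of $\{\alpha^*\}$ in \eqref{vol} shows that $\alpha^*$ is never reached.

A nonnegative supermartingale is almost surely bounded. Lemma \ref{lem:step} therefore gives
\begin{equation}\label{tau}
\tau_t\le-\log\norm{a^{(t)}}^2+O(1),\qquad\text{that is,}\qquad n\tau_t/t\le\rho_t+o(1).
\end{equation}
This is the first inequality of the theorem. Since $\theta^{(t)}\ge\min\{\bar\theta,1/N\}$, it also gives $a^{(t)}\to0$.

Now take $\psi=\norm a^{3-n}\mathbf 1\{\norm a\le1\}$, which is $\nu$-integrable in both cases. By \eqref{vol}, the series $\sum_{t\ge1}t^{-2}\psi(\alpha^{(t)})/\Lambda_t$ converges. Hence $\norm{a^{(t)}}^{3-n}\le t^2\Lambda_t$ for all large $t$.

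By Lemma \ref{lem:vol}, $\Lambda_t/\prod_{s<t}1.36(1+2G^{(s)})$ is a nonnegative supermartingale, so it is bounded. Take logarithms, divide by $t$ and use Jensen's inequality:
\[
\frac{n-3}{2n}\rho_t\le\log\Big(1.36\Big(1+\frac{2N\tau_t}t\Big)\Big)+o(1)\le\log\frac Nn+\log\Big(1.36\Big(1+\frac{2n\tau_t}t\Big)\Big)+o(1).
\]
The tangent at $x=6$ gives $\log(1.36(1+2x))\le2.88+\frac2{13}(x-6)$. Moreover, $(n-3)/(2n)\ge0.485$ and $6\cdot0.485>2.88$. Together with \eqref{tau}, this yields
\[
\big(0.485-\tfrac2{13}\big)(\rho_t-6)\le\log(N/n)+o(1).
\]
The coefficient on the left exceeds $1/4$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
We have $N\le2n$ and $K\le\sqrt2\hat Q$, so the cap $\bar\theta=1/(500\hat Q)$ satisfies (a). We analyse the run with this cap and show that the cap is not used within the stated horizon.

Put $A=3/\eta$. We have $\E\Phi(\alpha^{(0)})=\Phi(0)+Nb^2\le3nb^2$. By Lemma \ref{lem:step} and the maximal inequality for nonnegative supermartingales, with probability at least $1-\eta$,
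\begin{equation}\label{e1}
e^{\tau_t}\Phi(\alpha^{(t)})\le Anb^2\qquad\text{for all }t .
\end{equation}
The density of the start is at most $(2\pi b^2)^{-n/2}$, so \eqref{vol} gives
\begin{equation}\label{gvol}
\E[\psi(\alpha^{(t)})/\Lambda_t]\le(2\pi b^2)^{-n/2}\textstyle\int\psi\,d\alpha .
\end{equation}

\emph{The error stays large.} We have $G\le2n\theta$, and $\log(1.36(1+4x))\le2.15+x/4$ for $x\ge0$. On the event \eqref{e1}, therefore,
\[
\Lambda_t\le e^{2.15t+n\tau_t/4}\le e^{2.15t}\big(Anb^2/\norm{a^{(t)}}^2\big)^{n/4}.
\]
Let $u_t=9t/n+6+2\log A$. In \eqref{gvol}, take for $\psi$ the last expression, as a function of $a$, restricted to the ball $\norm a^2\le Anb^2e^{-u_t}$. A ball of radius $r$ has volume at most $(2\pi er^2/n)^{n/2}$, and the mean of $\norm a^{-n/2}$ over it is $2r^{-n/2}$. So the probability that \eqref{e1} holds and $a^{(t)}$ lies in this ball is at most
\[
2e^{2.15t}(eA)^{n/2}e^{-nu_t/4}=2e^{-0.1t-n}.
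\]
Summing over $t$, outside a further event of probability $22e^{-n}$ we have for all $t$
\begin{equation}\label{e2}
\norm{a^{(t)}}^2\ge A^{-1}e^{-6-9t/n}nb^2,\qquad\Lambda_t\le e^{4.4t+1.5n}A^{n/2}.
\end{equation}

\emph{The residues stay spread out.} The map $\alpha\mapsto\kappa$ is injective and Lipschitz. Almost everywhere its Jacobian is $\mathrm{Id}+HXX^T/(\lambda n)$ with $H$ diagonal and nonnegative, so its determinant is at least one. By the area formula, the set $\{\alpha:\norm\kappa_1\le nbr\}$ has volume at most $(2nbr)^n/n!\le(2ebr)^n$.

Use its indicator in \eqref{gvol}, with $r=r_t:=A^{-1/2}e^{-4-4.5t/n}$. The probability that \eqref{e2} holds and $\norm{\kappa^{(t)}}_1\le nbr_t$ is at most $e^{-0.1t-n}$. These probabilities sum to at most $11e^{-n}$, and we exclude these events too.

From $\norm\kappa^2=\kappa^Ta+\kappa^Tg$ we get $\norm\kappa^2\le\norm a^2+2\norm\kappa_1\norm g_\infty$. Also $\norm g_\infty^2\le q_{\max}\Phi$ and $S\ge\norm\kappa_1$. With $M_t=Ae^{4+4.5t/n}\ge1$, it follows that at time $t$
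\[
\Theta\le\frac{\Phi}{\norm\kappa_1^2}+\frac{2\sqrt{q_{\max}\Phi}}{\norm\kappa_1}\le\frac{M_t^2+2\hat Q^{1/2}M_t}n\le\frac{3\hat Q^{1/2}M_t^2}n .
\]
For $C=13500\,e^8$, this is at most $\bar\theta$ throughout the stated horizon. The capped and uncapped runs thus coincide there, and \eqref{e2} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rest}]
Put $\Omega_i=1+\mu_i/q_i$ and $W_i=2q_i/\delta$. Let $V=Z+\sum_i\omega_ia_i^2$, where
\[
\omega_i=\begin{cases}1&\text{if }i\notin I,\\W_i&\text{if $i$ is active},\\\Omega_ie^{-u}&\text{if $i$ has been resting for time }u\le\ell_i.\end{cases}
\]
Since $\Omega_ie^{-\ell_i}=6s_iq_i/\delta^2\ge W_i$, the expiry of a rest does not increase $V$. We always have $\omega_i\ge\min\{1,q_i\}$. Initially $V\le\Phi(\alpha^{(0)})$, because $W_i\le1$ on $I$.

Let $\mathcal LV$ be the drift of $V$ due to rings and to the decay of the weights. We have $\sum_i\mu_ig_i^2/q_i\le Z$, so \eqref{dz} gives $\mathcal LV+(1-\delta)V\le\sum_iE_i$, where
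\[
E_i=\mathcal L(\omega_ia_i^2)+(1-\delta)\omega_ia_i^2+q_i\kappa_i^2/r_i-(1+\Omega_i)g_i^2 .
\]
We check that $E_i\le0$, dropping the index.

If $i\notin I$, then \eqref{da} with $r=1+q$ gives $E=-\delta a^2-\Omega g^2$.

If $i$ is active, a ring replaces $a$ by $-g$ and the weight by $\Omega$. Since $q\le1/2$,
\[
E=-2qa^2-g^2+q(a+g)^2\le0 .
\]
If $i$ is resting, rings have rate $1/s$. A ring replaces $a$ by $a-s(a+g)$ and the weight by $W$. Hence
\begin{align*}
E&=-(\delta+1/s)\omega a^2+sW\big((1-1/s)a+g\big)^2+sq(a+g)^2-(1+\Omega)g^2\\
&\le-\delta\omega a^2-\Omega g^2+(6sq/\delta)(a^2+g^2)\le0,
\end{align*}
because $6sq/\delta=\delta\Omega e^{-\ell}\le\delta\omega\le\Omega$.

The rates are bounded, and a ring multiplies $\norm a$ by at most a constant, so all quantities are integrable. By Dynkin's formula, $e^{(1-\delta)\tau}V$ is a supermartingale in the time $\tau$. This proves the error bound.

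For $i\in I$, let $U_i$ count its rings while resting. It is dominated by a Poisson process of rate $1/s_i$. At most $\tau/\ell_i$ rests expire by time $\tau$. Every ring while active, except the first, follows the end of a distinct rest. Thus $T_i\le1+\tau/\ell_i+2U_i$. For $i\notin I$, $T_i$ is Poisson with mean $R_i\tau$. This proves the bound on $\E T_i$.

It also shows that $\limsup_{\tau\to\infty}\sum_iT_i/\tau\le\sum_iR_i$ almost surely. Since $e^{(1-\delta)\tau}V$ is almost surely bounded, the bound on $\rho_t$ follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Write $l_i=\log(1/q_i)$. Take $\alpha^{(0)}=0$, $\delta=1/2$, $\mu=0$, $I=\{i:l_i\ge12\}$, $s_i=l_i$ and $\tau=2\log(1/\epsilon)$. For $i\in I$ we have $\ell_i=l_i-\log(24l_i)\ge l_i/2$, so $R_i\le4/l_i$. For $i\notin I$ we use that $(1+q)\log(1+1/q)$ is decreasing and is below $13$ at $q=e^{-12}$. In both cases $R_i\le13/\log(1+1/q_i)$.
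\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
Again write $l_i=\log(1/q_i)$, and note that $l\le l_i\le h_i\le2l_i$.

\emph{Upper bound.} In Theorem \ref{thm:rest} let $I$ contain all indices, and take
\[
\alpha^{(0)}=0,\qquad\delta=\frac1l,\qquad s_i=l_i^2,\qquad\mu_i=\frac1{n_ij_i(j_i+1)},\qquad\tau=\frac{\log(1/\epsilon)}{1-\delta}.
\]
Then $\sum_i\mu_i\le1$ and $(1+\mu_i/q_i)/q_i\ge e^{h_i}/(j_i(j_i+1))$. Hence $\ell_i\ge h_i-O(\log l_i)>0$, and $R_i\le(1+O(\log l/l))/h_i$, as required.

\emph{Lower bound: groups.} Put $\eta=1/l$ and $B=\lceil4/\eta^3\rceil$, and let $\epsilon<\eta/n$. Consider a class with index $j$. Put $\bar q=2^{-j}$, so that $q_i/2<\bar q\le q_i$ for its members, and let $k_0=\min\{n_i,2^j\}$. Split the class into $\lceil n_i/k_0\rceil$ groups of nearly equal size. Each size $k$ lies in $[k_0/3,k_0]$, so
\begin{equation}\label{group}
k\bar q\le1,\qquad k\bar q^2\ge e^{-h_i}/12 .
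\end{equation}
Give each group its own coordinate $u$ of $w$, and let its vectors $x_i$ point along that axis. Define $\phi_i(\norm{x_i}u)=\lambda nf_i(u)$. This loss is admissible if $f_i$ is convex and $\bar q$-smooth. The group contributes $\lambda(u^2/2+\sum_if_i(u))$ to $P$. We construct the groups independently.

\emph{The losses of one group.} Put
\[
M=\lfloor\sqrt k\rfloor,\qquad\gamma=\frac{\bar qM}{10B(2+k\bar q)},\qquad J=\Big\lfloor\frac{\log(\eta/(n\epsilon))}{\log\gamma^{-2}}\Big\rfloor .
\]
We have $\gamma\le1/30$ and $\gamma\ge\bar q\sqrt k/(60B)$. By \eqref{group},
\begin{equation}\label{gam}
\log\gamma^{-2}\le h_i+6\log(11/\eta).
\end{equation}
Consider a tree of depth $J$ in which an internal node $v$, at depth $|v|$, has children $vy$ for $y=0,\dots,\lfloor kB/M\rfloor$. Define centres by $z_{\rm root}=0$ and $z_{vy}=z_v+10y\gamma^{|v|+1}$. Let $I_v$ be the open interval with centre $z_v$ and radius $5\gamma^{|v|}$. The intervals of siblings are disjoint. Since $10y\gamma\le1/3$, they lie within distance $\gamma^{|v|}$ of $z_v$.

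Let $\Psi(0)=0$, and let $\Psi'$ be the even piecewise linear function with values $1,1,-1,0$ at $0,1,3,5$ that vanishes beyond $5$. Then $\Psi$ vanishes outside $(-5,5)$, $\Psi'=1$ on $[-1,1]$, and $|\Psi''|\le1$ almost everywhere.

Independently for each internal node, draw a vector $\xi^v$ of $k$ independent $\mathrm{Bin}(B,\frac12)$ entries, conditioned on their sum being divisible by $M$. Set
\[
f_i(u)=\frac{\bar q}4u^2-\frac{\bar q}{2B}\sum_{|v|<J}\xi_i^v\,\gamma^{2|v|}\,\Psi\Big(\frac{u-z_v}{\gamma^{|v|}}\Big).
\]
The term of a node is affine on the intervals of its children. So at almost every $u$, at most one term of the sum has nonzero second derivative. Hence $0\le f_i''\le\bar q$.

Say that $v$ \emph{points to} its child $y=\sum_i\xi_i^v/M$. Following the pointers $y_0,\dots,y_{J-1}$ from the root gives the \emph{true path}. Its leaf has centre $u^*=10\gamma\sum_sy_s\gamma^s$, and
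\[
u^*+\sum_if_i'(u^*)=\Big(1+\frac{k\bar q}2\Big)u^*-\frac{\bar qM}{2B}\sum_sy_s\gamma^s=0 .
\]
So $u^*$ is the group's coordinate of $w^*$. Moreover, $|u^*|\le1$ and $|f_i'(u^*)|\le2\bar q$, which gives $(\alpha_i^*)^2\le4\lambda nL\bar q$. Each group thus contributes at most $5\lambda nL$ to $\Phi(0)$, and an $\epsilon$-solution has $\E\norm{\hat w-w^*}^2\le5n\epsilon$.

The centres of the leaves are at least $10\gamma^J$ apart, and $\gamma^{2J}\ge n\epsilon/\eta$. By Markov's inequality, the leaf nearest to the output is the true leaf with probability at least $1-\eta$.

\emph{What queries reveal.} Assume $J\ge1$. Strengthen the oracle so that a query of $f_i$ at $u$ reveals $\xi_i^v$ for all internal nodes with $u\in I_v$. These nodes form a chain starting at the root. Given the algorithm's random seed and all answers so far, the vectors $\xi^v$ remain independent. Each has its prior law conditioned on its revealed entries.

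Call a node \emph{open} if more than $\eta k$ of its entries are unrevealed, and \emph{closed} otherwise. An entry revealed at a node is also revealed at its ancestors, so the ancestors of a closed node are closed.

An open node points to any given child with conditional probability at most $\eta$. To see this, note that the sum of its $r>\eta k$ unrevealed entries is $\mathrm{Bin}(rB,\frac12)$ conditioned on a residue modulo $M$. The largest atom $\beta$ of this binomial law is at most $(rB)^{-1/2}$, so $M\beta\le\eta/2$. By unimodality, the masses of any two residue classes differ by at most $\beta$. Each class therefore has mass at least $1/M-\beta$, and each conditional atom is at most $M\beta/(1-M\beta)\le\eta$.

\emph{Counting queries.} Give a query one credit for each node of its chain that is on the true path and is open just before the query. For the $(s+1)$-st open node of the chain to be on the true path, each of the $s$ open nodes before it must point along the chain. This has conditional probability at most $\eta^s$. So the conditional expected credit of a query is at most $1/(1-\eta)$.

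At termination, the probability that the leaf nearest to the output is true and has an open parent is at most $\eta$. Hence, with probability at least $1-2\eta$, all $J$ internal nodes of the true path are closed. A query reveals at most one entry of each node, so at least $(1-\eta)kJ$ credits have then been given. The expected number of queries to the group is thus at least
\[
(1-\eta)^2(1-2\eta)kJ\ge(1-4\eta)kJ .
\]
Sum over the groups and use \eqref{gam}. Since the worst case is at least the average over our random instances,
\[
\liminf_{\epsilon\to0}\frac{T^*(q,\epsilon)}{\log(1/\epsilon)}\ge\Big(1-\frac4l\Big)\sum_{i=1}^n\frac1{h_i+6\log(11l)} .
\]
As $h_i\ge l$, this is the stated lower bound.
\end{proof}

\end{document}
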